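\documentclass[10pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}_+}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bone}{\bm{1}}
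\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bA}{\bm{A}}
\newcommand{\be}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\by}{\bm{y}}

\begin{document}

\title[Linear combinations of generalized Pareto vectors]
{Linear combinations of generalized Pareto vectors: extremal coefficients, energies, and codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonnegative linear combinations of a $d$-variate generalized Pareto vector with common shape parameter $\gamma$ are jointly generalized Pareto, given that one of them is positive. We ask how large their extremal coefficient can be. For every $\gamma>0$, the exact bound is the reciprocal of the minimal energy of the kernel $\ip{\bu}{\bv}^{1/\gamma}$ on the positive part of the unit sphere. The bound equals $d$ for $\gamma\ge1/2$, is of order $d^{1/(2\gamma)}$ for $0<\gamma<1/2$, and is infinite for $\gamma\le0$. In the middle regime we find the leading constant whenever $1/\gamma$ is at most $7$ or is an integer, and we bracket it otherwise. The constant is attained by distributions built from Reed--Solomon codes, and it jumps at $\gamma=1/3,1/4,\ldots$
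\end{abstract}

\maketitle

\section{Introduction}

Risks are often felt through weighted sums: losses on assets add up to losses on portfolios, and rainfall at several sites adds up to the inflow of a reservoir. Multivariate generalized Pareto (GP) distributions are well suited to such questions. \citet[Proposition~9.1]{rsw2018} showed that if $\bX$ is a $d$-variate GP vector whose margins share the shape parameter $\gamma$, and if $\bA$ is a nonnegative $m\times d$ matrix, then $\bA\bX$, given that it has a positive component, is again GP.

The marginal parameters of the new distribution are simple. Its dependence structure is less so, in particular because $m$ may be much larger than $d$. A standard summary is the extremal coefficient $\theta(\bA\bX)\in[1,m]$ \citep{schlather2002}. If each of the $m$ combinations exceeds its own high level with probability $p$, then at least one of them does so with probability $\theta(\bA\bX)\,p$. The coefficient thus counts the effectively independent risks among the combinations. How many such risks can be made out of $d$ given ones? If the components of $\bX$ are tail independent, or if sums are replaced by maxima, the answer is $d$. In general it is not, and our aim is to find it.

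Work on aggregation in extreme-value theory has concentrated on the size of the aggregated risks. \citet{mainik2010} order dependence structures by the tails of the portfolios they produce, \citet{kley2016} bound risk measures of $\bA\bX$, and \citet{yuen2020} bound the tail of a single portfolio given extremal coefficients of $\bX$. For $\gamma=1$, the dependence structure of $\bA\bX$ is the latent linear factor model of \citet{boulin2026}.

The closest results known to us come from other fields and allow weights and vectors of either sign. Put $\alpha=1/\gamma$. The bound on the total $\ell_p$ sensitivity of a matrix \citep[see][]{woodruff2023} gives $\theta(\bA\bX)\le d^{1\vee(\alpha/2)}$ for $\alpha\ge1$. For $\alpha\ge2$, the comparison of strong and weak moments in \citet[Proposition~6]{latala2019} gives
\begin{equation}
\label{eq:LN}
  \theta(\bA\bX)\le\binom{d+k-1}{k}^{\alpha/(2k)},\qquad k=\lfloor\alpha/2\rfloor.
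\end{equation}
We show that with nonnegative weights the problem has an exact solution, for all $d$, $m$ and $\gamma$ and for the whole stable tail dependence function. In the worst case, the possible directions of an extreme event are the rows of $\bA$ themselves, and they are spread over the sphere so as to minimize an energy. Solving the energy problem in high dimensions, we find for instance that the largest extremal coefficient is asymptotic to $0.276\,d^{3/2}$ for $\gamma=1/3$ and to $0.083\,d^2$ for $\gamma=1/4$, with constants rounded to three decimals. The corresponding constants in \eqref{eq:LN} are $1$ and $1/2$. Unexpectedly, the sharp constant is a discontinuous function of $\gamma$.

Section~\ref{sec:basics} sets up the problem, and Section~\ref{sec:compare} compares $\theta(\bA\bX)$ with $\theta(\bX)$. The exact bound is the subject of Section~\ref{sec:energy}. It is evaluated in fixed dimension in Section~\ref{sec:fixed} and in high dimensions in Section~\ref{sec:high}; for non-integer $\alpha>7$, the latter section gives only two-sided bounds on the leading constant. Appendices~\ref{app:proofs} and~\ref{app:suppl} contain the proofs.

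\subsection*{Notation}
Operations on vectors, which are printed in bold, act componentwise. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $|\cdot|$, the coordinate vectors are $\be_1,\ldots,\be_d$, and $\sph=\{\bu\in[0,\infty)^d:|\bu|=1\}$. The spectral norm of a matrix $G$ is $\|G\|$. We write $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$, and $(x)_k=x(x-1)\cdots(x-k+1)$. Expressions in $\gamma$ are extended to $\gamma=0$ by continuity, and $\alpha$ always means $1/\gamma$. Numbered results of other papers refer to their arXiv versions.

\section{Basics}
\label{sec:basics}

We first recall what we need from \citet[Sections~4, 7 and~9]{rsw2018}. A $d$-variate GP vector with shape $\gamma\in\reals$ and scale $\bsigma\in(0,\infty)^d$ is of the form
\[
  \bX=\bsigma\,\frac{e^{\gamma(\bS+E)}-1}{\gamma}.
\]
Here $E$ is a unit exponential variable, independent of the spectral vector $\bS\in[-\infty,0]^d$, which satisfies $\max(\bS)=0$ almost surely and $\Pr[S_j>-\infty]>0$ for all $j$.

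Call a matrix $\bA\in[0,\infty)^{m\times d}$ with rows $\ba_1,\ldots,\ba_m$ \emph{admissible} if $\Pr[\ip{\ba_i}{\bX}>0]>0$ for all $i$. If $\gamma>0$, or if $\bS$ is finite, this just means that no row is zero. Put $p_{ij}=a_{ij}\sigma_j/\ip{\ba_i}{\bsigma}$ and
\[
  M_i(\bs)=\gamma^{-1}\log\sum_{j:\,p_{ij}>0}p_{ij}\,e^{\gamma s_j}.
\]
For admissible $\bA$, the law of $\bA\bX$ given $\bA\bX\not\le\bzero$ is GP with stable tail dependence function (stdf)
\begin{equation}
\label{eq:ellS}
  \ell_{\bA\bX}(\by)=\expec\left[\max_{i=1,\ldots,m}y_i\,\frac{e^{M_i(\bS)}}{\expec[e^{M_i(\bS)}]}\right],\qquad\by\in[0,\infty)^m.
\end{equation}
For $\bx\ge\bzero$, the probability of $\{\bA\bX\not\le\bx\}$ is the value of $\ell_{\bA\bX}$ at $y_i=\Pr[\ip{\ba_i}{\bX}>x_i]$. The extremal coefficient is $\theta(\bA\bX)=\ell_{\bA\bX}(\bone)$. The identity matrix gives $\theta(\bX)\in[1,d]$.

Any random vector $\bU\in[-\infty,\infty)^d$ with $0<\expec[e^{U_j}]<\infty$ for all $j$ generates a spectral vector, namely $\bU-\max(\bU)$ under the probability measure with density proportional to $e^{\max(\bU)}$. Since $M_i(\bs+c)=M_i(\bs)+c$, formula~\eqref{eq:ellS} then also holds with $\bU$ in place of $\bS$. For positive shapes this leads to the following description.

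\begin{lemma}
\label{lem:W}
Let $\gamma>0$. The stdfs $\ell_{\bA\bX}$ obtained from $d$-variate GP vectors with shape $\gamma$ and admissible $m\times d$ matrices are exactly the functions
\begin{equation}
\label{eq:ellW}
  \by\mapsto\expec\left[\max_{i=1,\ldots,m}y_i\,\frac{\ip{\ba_i}{\bW}^\alpha}{\expec[\ip{\ba_i}{\bW}^\alpha]}\right],
\end{equation}
where $\bW$ is a bounded random vector in $[0,\infty)^d$ and where $\ba_1,\ldots,\ba_m\in[0,\infty)^d$ are such that the denominators are positive. For given $\bX$, the vector $\bW=\bsigma e^{\gamma\bS}$ serves for all $\bA$. For given $\bW$ with $\Pr[W_j>0]>0$ for all $j$, a single $\bX$ serves for all $\bA$.
\end{lemma}

The quantities to be studied are
\[
  L_{d,\gamma}(\by)=\sup_{\bX,\bA}\ell_{\bA\bX}(\by),\qquad
  \Theta_{d,m}(\gamma)=\sup_{\bX,\bA}\theta(\bA\bX),\qquad
  \Theta_d(\gamma)=\sup_{m\ge1}\Theta_{d,m}(\gamma),
\]
where $\bX$ ranges over the $d$-variate GP vectors with shape $\gamma$ and $\bA$ over the admissible $m\times d$ matrices.

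\section{Comparison with the components}
\label{sec:compare}

One might expect that pooling can only bring extremes closer together, so that $\theta(\bA\bX)\le\theta(\bX)$. This holds in general if and only if $\gamma\ge1$. For $0<\gamma<1$, it has a substitute that involves neither $d$ nor $m$.

\begin{proposition}
\label{prop:power}
If $\gamma>0$, then
\[
  \theta(\bA\bX)\le\theta(\bX)^{1\vee\alpha}.
\]
For each $t\ge1$, the supremum of $\theta(\bA\bX)$ over all $d$, $m$, $\bA$ and $\bX$ with shape $\gamma$ and $\theta(\bX)\le t$ is $t^{1\vee\alpha}$.
\end{proposition}

For $\gamma\le0$ there is no substitute: two variables suffice to make any number of combinations that are almost tail independent.

\begin{proposition}
\label{prop:light}
If $\gamma\le0$ and $d\ge2$, then $L_{d,\gamma}(\by)=y_1+\cdots+y_m$ for all $m$ and all $\by\in[0,\infty)^m$. In particular, $\Theta_d(\gamma)=\infty$.
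\end{proposition}

From here on, $\gamma$ is positive.

\section{Energy}
\label{sec:energy}

In \eqref{eq:ellW}, there are two things to choose, the weights and the law of $\bW$. Nothing is lost by letting them coincide.

\begin{theorem}
\label{thm:envelope}
For $\gamma>0$ and $\by\in[0,\infty)^m$,
\begin{equation}
\label{eq:envelope}
  L_{d,\gamma}(\by)=\max\left\{\sum_{i=1}^my_i|\bv_i|^{2\alpha}\;:\;\bv_1,\ldots,\bv_m\in[0,\infty)^d,\ \bigl\|(\ip{\bv_i}{\bv_k}^\alpha)_{i,k=1}^m\bigr\|\le1\right\}.
\end{equation}
The supremum defining $L_{d,\gamma}(\by)$ is attained by a function \eqref{eq:ellW} in which $\bW$ takes its values in $\{\ba_1,\ldots,\ba_m\}$.
\end{theorem}

The proof pairs each weight vector $\ba_i$ with the mean direction $\bw_i$ of the extreme events in which the $i$-th combination dominates. It then replaces both by a multiple of their geometric mean $\sqrt{\ba_i\bw_i}$. This is the step that needs nonnegative weights.

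At $\by=\bone$, the spectral constraint can be eliminated. Define the \emph{energy} of a probability measure $\mu$ on $\sph$ by
\[
  I_\alpha(\mu)=\iint\ip{\bu}{\bv}^\alpha\,\mu(\diff\bu)\,\mu(\diff\bv).
\]

\begin{theorem}
\label{thm:energy}
For $\gamma>0$, we have
\begin{equation}
\label{eq:energy}
  \Theta_d(\gamma)=\frac{1}{\min_\mu I_\alpha(\mu)},
\end{equation}
the minimum being over all probability measures on $\sph$. The same formula holds for $\Theta_{d,m}(\gamma)$, with the minimum restricted to measures supported on at most $m$ points. Moreover,
\begin{equation}
\label{eq:finite-m}
  \frac1m\vee\frac1{\Theta_d(\gamma)}\le\frac1{\Theta_{d,m}(\gamma)}\le\frac1m+\frac1{\Theta_d(\gamma)}.
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:half}
Let $d\ge2$. The function $\Theta_d$ is finite, continuous and nonincreasing on $(0,\infty)$. If $\gamma<1/2$, then $\Theta_d(\gamma)\ge\Theta_{d,d+1}(\gamma)>d$. If $\gamma\ge1/2$, then $\Theta_d(\gamma)=d$, and $L_{d,\gamma}(\by)$ is the sum of the $d\wedge m$ largest coordinates of $\by$.
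\end{corollary}

Thus $d$ risks can be turned into more than $d$ effectively independent ones precisely when their upper tails have a finite second moment.

\begin{remark}[Link with other energies]
On the whole sphere, the kernel $|\ip{\bu}{\bv}|^\alpha$ defines the $p$-frame energy with $p=\alpha$. It goes back to \citet{welch1974}, and \citet{bilyk2019} identify its minimizers in a number of cases. On $\sph$, the vectors $\bu^2$ are probability vectors and $\ip{\bu}{\bv}$ is their Bhattacharyya coefficient. Hence $I_\alpha$ is also the quadratic form in the expurgated error exponent of \citet{gallager1965}, with $\gamma$ in the role of his parameter $\rho$.
\end{remark}

\begin{remark}[Strong and weak moments]
Rescale the $\ba_i$ in \eqref{eq:ellW} so that all denominators are equal. It follows that \eqref{eq:energy} is the best constant $C$ in the inequality $\expec[\max_i\ip{\ba_i}{\bW}^\alpha]\le C\max_i\expec[\ip{\ba_i}{\bW}^\alpha]$ for nonnegative $\ba_i$ and $\bW$. This is the restriction to the positive orthant of the inequality studied by \citet{latala2019}.
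\end{remark}

\section{Fixed dimension}
\label{sec:fixed}

At $\gamma=1/3$, a value typical of financial returns, the energy can be minimized in every dimension. For $s=1,\ldots,d$, let $\mu_s$ be the uniform distribution on the vectors with $s$ coordinates equal to $s^{-1/2}$ and the others zero. Put
\[
  K(s,t)=\frac{1}{(st)^{3/2}}\left\{\frac{st}{d}+3\,\frac{(s)_2(t)_2}{(d)_2}+\frac{(s)_3(t)_3}{(d)_3}\right\},
\]
omitting the last term if $d=2$.

\begin{proposition}
\label{prop:cubic}
For $d\ge2$, the energy $I_3$ is minimized by a mixture of $\mu_s$ and $\mu_{s+1}$ for some $s$. Consequently,
\[
  \frac1{\Theta_d(1/3)}=\min_{s=1,\ldots,d-1}\ \min_{0\le x\le1}\bigl\{(1-x)^2K(s,s)+2x(1-x)K(s,s+1)+x^2K(s+1,s+1)\bigr\}.
\]
\end{proposition}

For example, $\Theta_2(1/3)=4-4\sqrt2/3$ and $\Theta_3(1/3)=9-4\sqrt2$. The next result gives the rate at which the bound diverges as the regime of Proposition~\ref{prop:light} is approached.

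\begin{proposition}
\label{prop:small}
For fixed $d\ge2$,
\[
  \Theta_d(\gamma)\sim\frac{\sqrt\pi}{\Gamma(d/2)}\,(8\gamma)^{-(d-1)/2},\qquad\gamma\downarrow0.
\]
\end{proposition}

\section{High dimensions}
\label{sec:high}

Now fix $\alpha>2$, put $n=\lfloor\alpha\rfloor$, and let $d$ grow. We use the Stirling numbers of the second kind with a real upper argument,
\[
  \stir{\alpha}{k}=\frac1{k!}\sum_{j=1}^k(-1)^{k-j}\binom kj\,j^\alpha.
\]
They are positive for $k=1,\ldots,n$. For $k=n+1$ they are nonnegative, and zero if $\alpha=n$; see \eqref{eq:difference} below. Define
\[
  F_\alpha(\lambda)=\sum_{k=1}^n\stir{\alpha}{k}\lambda^{k-\alpha/2},\qquad\lambda>0.
\]
This function is strictly convex in $\log\lambda$, and it diverges at $0$ and at $\infty$ because $1<\alpha/2<n$. Let $\lambda_\alpha$ be its unique minimizer, and put
\[
  \kappa(\alpha)=F_\alpha(\lambda_\alpha),\qquad
  \delta(\alpha)=\bigl(1-\lceil\lambda_\alpha\rceil^{-n}\bigr)\stir{\alpha}{n+1}\lambda_\alpha^{\,n+1-\alpha/2}.
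\]

\begin{theorem}
\label{thm:high}
If $2<\alpha\le7$, or if $\alpha>2$ is an integer, then
\begin{equation}
\label{eq:limit}
  \lim_{d\to\infty}\frac{\Theta_d(\gamma)}{d^{\alpha/2}}=\frac1{\kappa(\alpha)}.
\end{equation}
For every $\alpha>2$,
\begin{equation}
\label{eq:bracket}
  \frac1{\kappa(\alpha)+\delta(\alpha)}\le\liminf_{d\to\infty}\frac{\Theta_d(\gamma)}{d^{\alpha/2}}\le\limsup_{d\to\infty}\frac{\Theta_d(\gamma)}{d^{\alpha/2}}\le\frac1{\kappa(\alpha)},
\end{equation}
and $\delta(\alpha)/\kappa(\alpha)\to0$ as $\alpha\to\infty$.
\end{theorem}

Some cases can be made more explicit.
\begin{itemize}
\item For $2<\alpha<3$, the limit in \eqref{eq:limit} is
\begin{equation}
\label{eq:two-three}
  \frac{4-\alpha}{2}\left\{\frac{\alpha-2}{(4-\alpha)(2^{\alpha-1}-1)}\right\}^{\alpha/2-1}.
\end{equation}
\item For integer $\alpha$, we have $\kappa(\alpha)=\min_{\lambda>0}\lambda^{-\alpha/2}\,\expec[N_\lambda^\alpha]$, with $N_\lambda$ a Poisson variable of mean $\lambda$. This gives $1/\kappa(3)\approx0.276$ and $1/\kappa(4)\approx0.083$.
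\end{itemize}
No inequality that allows signs can yield these last two constants. Rotationally invariant vectors force such an inequality to have leading constant at least $\sqrt{\pi/8}\approx0.627$ for $\alpha=3$ and at least $1/3$ for $\alpha=4$ \citep[Remark~3]{latala2019}.

For integer $\alpha$, the multinomial theorem writes the energy as a sum of squares. The upper bound in \eqref{eq:bracket} rests on the following replacement for real exponents.

\begin{lemma}
\label{lem:multinomial}
Let $\alpha>2$ and $n=\lfloor\alpha\rfloor$. For all $\bx\in[0,\infty)^d$ and all integers $N\ge0$,
\begin{align}
\label{eq:multinomial}
  (x_1+\cdots+x_d)^\alpha&\ge\sum_{k=1}^nk!\stir{\alpha}{k}\sum_{\substack{J\subset\{1,\ldots,d\}\\|J|=k}}\ \prod_{j\in J}x_j^{\alpha/k},\\
\label{eq:newton}
  N^\alpha&\le\sum_{k=1}^{n+1}\stir{\alpha}{k}(N)_k.
\end{align}
\end{lemma}

Equality holds in \eqref{eq:multinomial} if $\bx$ has at most $n$ nonzero coordinates and these are equal. This suggests equally weighted combinations, any two of which have at most $n$ variables in common. Graphs of polynomials of degree at most $n$ over a finite field, that is, the words of a Reed--Solomon code, have this property. The same set systems were used by \citet{kautz1964} for superimposed codes and by \citet{devore2007} for compressed sensing. Here they give the lower bound in \eqref{eq:bracket}.

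\begin{proposition}
\label{prop:code}
For $\alpha>2$, $n=\lfloor\alpha\rfloor$ and every $\lambda>0$,
\[
  \limsup_{d\to\infty}\frac{d^{\alpha/2}}{\Theta_d(\gamma)}\le F_\alpha(\lambda)+\bigl(1-\lceil\lambda\rceil^{-n}\bigr)\stir{\alpha}{n+1}\lambda^{n+1-\alpha/2}.
\]
\end{proposition}

As $\alpha\uparrow3$, the expression \eqref{eq:two-three} tends to $1/\sqrt{12}\approx0.289$, which exceeds $1/\kappa(3)$. Although every $\Theta_d$ is continuous, such a jump occurs at each integer from $3$ on.

\begin{corollary}
\label{cor:jump}
For every integer $k\ge3$,
\[
  \liminf_{\alpha\uparrow k}\ \liminf_{d\to\infty}\frac{\Theta_d(1/\alpha)}{d^{\alpha/2}}>\lim_{d\to\infty}\frac{\Theta_d(1/k)}{d^{k/2}}.
\]
\end{corollary}

\begin{remark}[Origin of the jumps]
Over a field with $q$ elements there are $q^k$ polynomials of degree less than $k$, and the code has dimension $d$ of order $q^2$. The pairs of identical words contribute $q^{-k}$ to an energy of order $q^{-\alpha}$. They are therefore negligible for every $\alpha<k$, but not for $\alpha=k$.
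\end{remark}

\begin{remark}[Number of factors]
View $\bA\bX$ as a model with $d$ dependent factors. If $\gamma\ge1/2$, as in \citet{boulin2026}, an extremal coefficient $\theta$ requires at least $\theta$ factors. If $0<\gamma<1/2$ and \eqref{eq:limit} holds, the smallest possible number of factors is asymptotic to $\{\kappa(\alpha)\theta\}^{2\gamma}$ as $\theta\to\infty$. Further, by \eqref{eq:finite-m} and \eqref{eq:bracket}, we have $\Theta_{d,m}(\gamma)/m\to1$ whenever $m=o(d^{\alpha/2})$. For that many combinations, the Bonferroni bound on the probability of an exceedance cannot be improved to first order.
\end{remark}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proofs for Section~\ref{sec:basics}}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
With $\bW=\bsigma e^{\gamma\bS}$, the variable $e^{M_i(\bS)}$ is a constant multiple of $\ip{\ba_i}{\bW}^\alpha$, so \eqref{eq:ellS} becomes \eqref{eq:ellW}. Conversely, if $\Pr[W_j>0]>0$ for all $j$, take $\bsigma=\bone$ and the spectral vector generated by $\bU=\alpha\log\bW$. If some $W_j$ vanish almost surely, first delete them together with the corresponding columns of $\bA$. This does not change \eqref{eq:ellW}. The dimension $d$ is then restored by repeating a component of $\bX$ and adding zero columns to $\bA$.
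\end{proof}

\subsection*{Proofs for Section~\ref{sec:compare}}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
In \eqref{eq:ellW}, we can rescale the coordinates of $\bW$, compensating in the columns of $\bA$, and we can rescale the rows of $\bA$. So assume that $\expec[W_j^\alpha]=1$ for all $j$ and that every row $\ba$ of $\bA$ sums to one. With $M=\max(\bW)$, we have $\expec[M^\alpha]=\theta(\bX)$ and $\ip{\ba}{\bW}\le M$. It remains to bound the denominators in \eqref{eq:ellW} from below, a problem of the type treated by \citet{yuen2020}. If $\alpha\le1$, concavity gives $\expec[\ip{\ba}{\bW}^\alpha]\ge1$. If $\alpha>1$, H\"older's inequality gives
\[
  1=\sum_ja_j\,\expec[W_j^\alpha]\le\expec[\ip{\ba}{\bW}M^{\alpha-1}]\le\expec[\ip{\ba}{\bW}^\alpha]^{1/\alpha}\,\theta(\bX)^{1-1/\alpha},
\]
so that $\expec[\ip{\ba}{\bW}^\alpha]\ge\theta(\bX)^{1-\alpha}$. The inequality follows.

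For sharpness, let $s=\lceil d/t\rceil$ and let $\bW$ be the indicator vector of a uniformly chosen $s$-element subset $B$ of $\{1,\ldots,d\}$. Then $\theta(\bX)=d/s\le t$, and $d/s\to t$ as $d\to\infty$. For $\alpha\le1$, take the identity matrix. For $\alpha>1$, let the rows of $\bA$ be the indicators of all $s$-element subsets. If $B'$ is an independent copy of $B$, then $\theta(\bA\bX)=1/\expec[(|B\cap B'|/s)^\alpha]$. This tends to $t^\alpha$, since the bounded variable $|B\cap B'|/s$ tends to $1/t$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:light}]
Every stdf is at most $\sum_iy_i$. By repeating components, it suffices to approach this bound for $d=2$. We take $\bsigma=\bone$ and use \eqref{eq:ellS} with a generator $\bU$.

If $\gamma=0$, take $\ba_i=(t_i,1-t_i)$ with distinct $t_i\in(0,1)$, and $\bU=(cZ,0)$, where $Z$ has the standard normal density $\varphi$. Then $\ell_{\bA\bX}(\by)=\int\max_iy_i\,\varphi(z-ct_i)\,\diff z$, which tends to $\sum_iy_i$ as $c\to\infty$.

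If $\gamma<0$, take $\ba_i=(c^i,c^{-i})$ and $\bU=\alpha\log\bW$, with $\bW$ uniform on the points $\bw_k=(c^{-k},c^k)$, $k=1,\ldots,m$. Then $\ell_{\bA\bX}$ is given by \eqref{eq:ellW}. As $c\to\infty$, the quantity $\ip{\ba_i}{\bw_k}^\alpha=(c^{i-k}+c^{k-i})^\alpha$ tends to $2^\alpha$ if $i=k$ and to $0$ otherwise, because $\alpha<0$. Again $\ell_{\bA\bX}(\by)\to\sum_iy_i$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:energy}}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Write $G_{ik}=\ip{\bv_i}{\bv_k}^\alpha$, and call $(\bv_1,\ldots,\bv_m)$ feasible if $\|G\|\le1$. Feasibility implies $|\bv_i|\le1$, so the maximum in \eqref{eq:envelope} exists by compactness.

\emph{Upper bound.} Let $\ell=\ell_{\bA\bX}$ be given by \eqref{eq:ellW}, with the rows scaled so that $\expec[\ip{\ba_i}{\bW}^\alpha]=1$. Partition the sample space into events $\Omega_1,\ldots,\Omega_m$ such that on $\Omega_k$ the maximum in \eqref{eq:ellW} is attained at $i=k$. Put
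\[
  P_{ik}=\expec[\ip{\ba_i}{\bW}^\alpha;\,\Omega_k],\qquad q_k=P_{kk}.
\]
The rows of $P$ sum to one, and $\ell(\by)=\sum_ky_kq_k$.

Suppose first that $\alpha\le1$. We have $q_k\le1$ and, by Proposition~\ref{prop:power}, $\sum_kq_k\le\ell(\bone)\le\theta(\bX)\le d$. So $\ell(\by)$ is at most the sum of the $d\wedge m$ largest $y_k$. That sum is the value of the feasible family which assigns distinct coordinate vectors to these indices and $\bzero$ to the others.

Suppose now that $\alpha>1$. If $q_k=0$, put $\bv_k=\bzero$. Otherwise, let $Q_k$ be the probability measure with density $\ip{\ba_k}{\bW}^\alpha/q_k$ on $\Omega_k$ and zero elsewhere, and put
\[
  \bw_k=\expec_{Q_k}\!\left[\frac{\bW}{\ip{\ba_k}{\bW}}\right],\qquad\bv_k=q_k^{1/(2\alpha)}\sqrt{\ba_k\bw_k}.
\]
The vector $\bw_k$ is finite because $\bW$ is bounded and $\alpha>1$. Since $\ip{\ba_k}{\bw_k}=1$, we have $|\bv_k|^{2\alpha}=q_k$. It remains to show feasibility. By Jensen's inequality,
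\[
  P_{ik}\ge q_k\,\expec_{Q_k}\!\left[\frac{\ip{\ba_i}{\bW}^\alpha}{\ip{\ba_k}{\bW}^\alpha}\right]\ge q_k\ip{\ba_i}{\bw_k}^\alpha.
\]
If $q_iq_k>0$, the Cauchy--Schwarz inequality gives
\[
  \ip{\sqrt{\ba_i\bw_i}}{\sqrt{\ba_k\bw_k}}=\sum_{j=1}^d\sqrt{a_{ij}w_{kj}}\,\sqrt{a_{kj}w_{ij}}\le\sqrt{\ip{\ba_i}{\bw_k}\ip{\ba_k}{\bw_i}}.
\]
Together, these yield $0\le G_{ik}\le\sqrt{P_{ik}P_{ki}}$, which is trivially true if $q_iq_k=0$. For $\bx\in\reals^m$, therefore,
\[
  \Bigl|\sum_{i,k}x_ix_kG_{ik}\Bigr|\le\frac12\sum_{i,k}\bigl(x_i^2P_{ik}+x_k^2P_{ki}\bigr)=|\bx|^2,
\]
so that $\|G\|\le1$. The last step is a case of the classical fact that geometric symmetrization does not increase the spectral radius \citep{kingman1961,schwenk1986}.

\emph{Attainment.} Take a maximizer in \eqref{eq:envelope} for which $J=\{i:\bv_i\ne\bzero\}$ is not empty. The symmetric nonnegative matrix $(G_{ik})_{i,k\in J}$ is a direct sum of irreducible blocks of spectral radius at most one. Their Perron vectors combine into a probability vector $(h_k)_{k\in J}$ with positive entries such that $\sum_{k\in J}G_{ik}h_k\le h_i$ for $i\in J$. Let $\Pr[\bW=\bv_k]=h_k$, adding up the masses of coinciding points. Put $\ba_i=\bv_i$ for $i\in J$, and fill the other rows with copies of one of these. Then $0<\expec[\ip{\ba_i}{\bW}^\alpha]\le h_i$ for $i\in J$. At the point $\bv_k$, bound the maximum in \eqref{eq:ellW} from below by its $k$-th term. This gives $\ell(\by)\ge\sum_{k\in J}y_kG_{kk}=\sum_ky_k|\bv_k|^{2\alpha}$.
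\end{proof}

In the proofs below, $V_\mu(\bx)=\int\ip{\bx}{\bv}^\alpha\,\mu(\diff\bv)$ denotes the potential of $\mu$. For $\bu\in\sph$, we have
\begin{equation}
\label{eq:variation}
  \frac{\diff}{\diff\eps}I_\alpha\bigl((1-\eps)\mu+\eps\delta_{\bu}\bigr)\Big|_{\eps=0}=2\{V_\mu(\bu)-I_\alpha(\mu)\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
The minima exist by weak compactness, and they are positive since the kernel is continuous, nonnegative, and equal to one on the diagonal.

Take a maximizer in \eqref{eq:envelope} for $\by=\bone$. Put $q_i=|\bv_i|^{2\alpha}$ and $\theta=\sum_iq_i=\Theta_{d,m}(\gamma)$, and let $\mu$ put mass $q_i/\theta$ at $\bv_i/|\bv_i|$ whenever $q_i>0$. Then
\[
  \theta^2I_\alpha(\mu)=\sum_{i,k}\sqrt{q_iq_k}\,G_{ik}\le\sum_iq_i=\theta,
\]
so that $\Theta_{d,m}(\gamma)\le1/I_\alpha(\mu)$. Conversely, let $\mu$ be supported on at most $m$ points. In \eqref{eq:ellW}, let $\bW$ have law $\mu$ and let the $\ba_i$ run through its atoms. By Jensen's inequality,
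\[
  \Theta_{d,m}(\gamma)\ge\int\frac{\mu(\diff\bu)}{V_\mu(\bu)}\ge\frac1{I_\alpha(\mu)}.
\]
This proves the formula for $\Theta_{d,m}$.

For any $\mu$, the empirical measure of $m$ independent draws from $\mu$ has expected energy $1/m+(1-1/m)I_\alpha(\mu)$. Hence $\min I_\alpha\le1/\Theta_{d,m}(\gamma)\le1/m+\min I_\alpha$. Letting $m\to\infty$ gives \eqref{eq:energy}. Since $\Theta_{d,m}(\gamma)\le m$, we also obtain \eqref{eq:finite-m}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
The function $(t,\alpha)\mapsto t^\alpha$ is continuous on $[0,1]\times(0,\infty)$ and nonincreasing in $\alpha$. The first statement thus follows from \eqref{eq:energy}.

The uniform distribution on $\be_1,\ldots,\be_d$ has energy $1/d$. Its potential at $(\be_1+\be_2)/\sqrt2$ is $2^{1-\alpha/2}/d$. If $\alpha>2$, then by \eqref{eq:variation} some measure on $d+1$ points has energy less than $1/d$.

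If $\alpha\le2$, let $\Sigma=\int\bu\bu^\top\mu(\diff\bu)$, a matrix of trace one. Then $I_\alpha(\mu)\ge I_2(\mu)=\operatorname{tr}(\Sigma^2)\ge1/d$, so $\Theta_d(\gamma)=d$. A feasible family in \eqref{eq:envelope} therefore satisfies $|\bv_i|^{2\alpha}\le1$ and $\sum_i|\bv_i|^{2\alpha}\le d$. This bounds $L_{d,\gamma}(\by)$ by the stated sum, which is attained by coordinate vectors.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:fixed}}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
The energy $I_3(\mu)$ is the squared norm of the tensor $\int\bu^{\otimes3}\mu(\diff\bu)$, and hence is convex in $\mu$. Averaging over permutations of the coordinates, we obtain an exchangeable minimizer $\mu$. Put $I=I_3(\mu)>0$. By \eqref{eq:variation} and homogeneity, $V_\mu(\bx)-I|\bx|^3\ge0$ on $[0,\infty)^d$. Since $\int V_\mu\,\diff\mu=I$, equality holds on the support of $\mu$.

Suppose that a point $\bu$ of the support has two different positive coordinates, say $u_1$ and $u_2$. Vary these two coordinates while keeping their sum and all other coordinates fixed. Their product $z$ ranges over $[0,(u_1+u_2)^2/4]$, and $u_1u_2$ is an interior point of this interval. Being a symmetric cubic polynomial, $V_\mu$ is an affine function of $z$, while $|\bx|^3=(\mathrm{const}-2z)^{3/2}$ is strictly convex in $z$. So $V_\mu-I|\cdot|^3$ is strictly concave in $z$, nonnegative, and zero at an interior point. This is impossible. (A similar reduction for symmetric cubic forms is due to \citealp{choi1987}.) By exchangeability, $\mu$ is thus a mixture of $\mu_1,\ldots,\mu_d$.

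Let $a$, $b$ and $c$ be the $\mu$-integrals of $u_1^3$, $u_1^2u_2$ and $u_1u_2u_3$, with $c=0$ if $d=2$. Exchangeability and $u_1^2+u_2^2\ge2u_1u_2$ give $b\ge c\ge0$. If $b=0$, then $\mu=\mu_1$, so assume $b>0$. On the support of $\mu_s$, the potential equals
\[
  \phi(s)=s^{-3/2}\{as+3b(s)_2+c(s)_3\}=(a-3b+2c)s^{-1/2}+3(b-c)s^{1/2}+cs^{3/2}.
\]
The function $s^{3/2}\phi'(s)$ is strictly increasing on $(0,\infty)$. Hence $\phi$ attains its minimum over $\{1,\ldots,d\}$ at one integer or at two adjacent ones, and only these can occur in the mixture.

Finally, let $N$ be the size of the intersection of two independent uniform subsets of sizes $s$ and $t$. Then $\expec[(N)_k]=(s)_k(t)_k/(d)_k$ for $k\le d$, and $N^3=N+3(N)_2+(N)_3$. It follows that $\int V_{\mu_s}\,\diff\mu_t=K(s,t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $\omega$ be the uniform probability measure on the whole unit sphere. For every unit vector $\bu$,
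\[
  c_\alpha:=\int(\ip{\bu}{\bv}\vee0)^\alpha\,\omega(\diff\bv)=\frac{\Gamma(d/2)\,\Gamma((\alpha+1)/2)}{2\sqrt\pi\,\Gamma((\alpha+d)/2)}\sim\frac{\Gamma(d/2)}{2\sqrt\pi}\,(2/\alpha)^{(d-1)/2}
\]
as $\alpha\to\infty$. We need to show that $\min I_\alpha\sim2^dc_\alpha$. The uniform distribution on $\sph$ has energy at most $2^dc_\alpha$.

For the lower bound, monotonicity in $\alpha$ and $c_{\alpha+2}\sim c_\alpha$ allow us to assume that $\alpha$ is an even integer. The kernel is then nonnegative and positive semidefinite on the whole sphere. Fix $\eps\in(0,\pi/4)$, let $B$ be the set of points within angle $\eps$ of $\sph$, and let $\eta$ be the restriction of $\omega$ to $B$. On $\sph$, we have $V_\eta\ge c_\alpha-(\cos\eps)^\alpha$. Any two points of $B$ have inner product at least $-\sin2\eps$, so $V_\eta\le c_\alpha+(\sin2\eps)^\alpha$ on $B$. By the Cauchy--Schwarz inequality for the kernel, uniformly in $\mu$,
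\[
  I_\alpha(\mu)\ge\frac{(\int V_\eta\,\diff\mu)^2}{\int V_\eta\,\diff\eta}\ge\{1+o(1)\}\,\frac{c_\alpha}{\omega(B)}.
\]
To conclude, note that $\omega(B)\to2^{-d}$ as $\eps\downarrow0$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:high}}

\begin{proof}[Proof of Lemma~\ref{lem:multinomial}]
Zero coordinates can be discarded, so let all $x_j$ be positive. Put $f(t)=t^\alpha$ and $\Delta_hf(t)=f(t+h)-f(t)$, and write $\Delta_J=\prod_{j\in J}\Delta_{x_j}$. For $|J|=k\ge1$ and $t\ge0$,
\begin{equation}
\label{eq:difference}
  \Delta_Jf(t)=(\alpha)_k\,\prod_{j\in J}x_j\int_{[0,1]^J}\Bigl(t+\sum_{j\in J}\tau_jx_j\Bigr)^{\alpha-k}\diff\bm{\tau}.
\end{equation}
For $t>0$ this is the fundamental theorem of calculus, and the case $t=0$ follows by monotone convergence. The factor $(\alpha)_k$ is positive for $k\le n$, nonnegative for $k=n+1$, and nonpositive for $k=n+2$. If all $x_j$ are one, then $\Delta_Jf(0)=k!\stir{\alpha}{k}$.

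Expand $f(\sum_jx_j)=\prod_j(1+\Delta_{x_j})f(0)=\sum_J\Delta_Jf(0)$, and group the sets with more than $r$ elements according to their $r+1$ smallest elements. This gives
\begin{equation}
\label{eq:expansion}
  f\Bigl(\sum_jx_j\Bigr)=\sum_{1\le|J|\le r}\Delta_Jf(0)+\sum_{|J|=r+1}\Delta_Jf\Bigl(\sum_{j>\max J}x_j\Bigr).
\end{equation}
For $r=n+1$, the last sum is nonpositive. Taking $N$ coordinates equal to one yields \eqref{eq:newton}.

For $r=n$, the last sum in \eqref{eq:expansion} is nonnegative. Let $|J|=k\le n$. Since $\alpha-k\ge0$ and $\bm{z}\mapsto\log\sum_j\tau_je^{z_j}$ is convex, the function
\[
  \bm{z}\mapsto\int_{[0,1]^J}\Bigl(\sum_{j\in J}\tau_je^{z_j}\Bigr)^{\alpha-k}\diff\bm{\tau}
\]
is convex on $\reals^J$. It is also symmetric, so it does not increase when all $z_j$ are replaced by their average. By \eqref{eq:difference}, $\Delta_Jf(0)$ does not increase when all $x_j$, $j\in J$, are replaced by their geometric mean $g$. By homogeneity, $\Delta_Jf(0)\ge g^\alpha\,k!\stir{\alpha}{k}$. This proves \eqref{eq:multinomial}.
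\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Let $r=\lceil\lambda\rceil$. For a large prime $q$, put $s=\lfloor\lambda q/r\rfloor\le q$ and choose a set $T$ of $s$ elements of the field $\mathbb{F}_q$. Index the coordinates by $\{1,\ldots,r\}\times T\times\mathbb{F}_q$, so that their number is $d_q=rsq\sim\lambda q^2$. Let $f_1,\ldots,f_r$ be independent and uniformly distributed over the polynomials of degree at most $n$ over $\mathbb{F}_q$, the zero polynomial included. Let $\mu$ be the law of $(rs)^{-1/2}$ times the indicator vector of the set
\[
  \{(h,t,f_h(t)):h=1,\ldots,r,\ t\in T\}.
\]
The difference of two independent uniform polynomials is uniform. Hence $I_\alpha(\mu)=(rs)^{-\alpha}\expec[N^\alpha]$, where $N$ is the number of pairs $(h,t)$ with $f_h(t)=0$.

Let $D$ be the event that no $f_h$ is the zero polynomial. Since $\alpha<n+1$,
\[
  \expec[N^\alpha;\,D^c]\le(rs)^\alpha\,r\,q^{-n-1}\to0,\qquad q\to\infty.
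\]
By Lagrange interpolation, any $k\le n+1$ distinct pairs $(h,t)$ are all zeros with probability $q^{-k}$. On $D$, no $f_h$ has $n+1$ zeros. Therefore
\begin{align*}
  \expec[(N)_k;\,D]&\le(rs)_k\,q^{-k}\le\lambda^k,\qquad k=1,\ldots,n,\\
  \expec[(N)_{n+1};\,D]&\le\{(rs)_{n+1}-r(s)_{n+1}\}\,q^{-n-1}\to(1-r^{-n})\lambda^{n+1}.
\end{align*}
Apply \eqref{eq:newton} on $D$, and use $d_q^{\alpha/2}(rs)^{-\alpha}\to\lambda^{-\alpha/2}$ and Theorem~\ref{thm:energy}. This proves the claim along the sequence $d_q$. The quantity $\Theta_d(\gamma)$ is nondecreasing in $d$, and the ratio of consecutive primes tends to one, so the claim holds along all integers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
The first inequality in \eqref{eq:bracket} is Proposition~\ref{prop:code} at $\lambda=\lambda_\alpha$. For the last one, let $\mu$ minimize the energy in dimension $d>n$. By Proposition~\ref{prop:code}, $I_\alpha(\mu)=O(d^{-\alpha/2})$. Put
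\[
  R_k(\bu)=k!\sum_{|J|=k}\ \prod_{j\in J}u_j^{\alpha/k},\qquad k=1,\ldots,n.
\]
Apply \eqref{eq:multinomial} to $x_j=u_jv_j$ and integrate. Then use the Cauchy--Schwarz inequality over the $\binom dk\le d^k/k!$ sets $J$. We find
\begin{equation}
\label{eq:squares}
  I_\alpha(\mu)\ge\sum_{k=1}^nk!\stir{\alpha}{k}\sum_{|J|=k}\Bigl(\int\prod_{j\in J}u_j^{\alpha/k}\,\mu(\diff\bu)\Bigr)^2\ge\sum_{k=1}^n\stir{\alpha}{k}d^{-k}\Bigl(\int R_k\,\diff\mu\Bigr)^2.
\end{equation}
The term $k=1$ shows that $\int\max(\bu)^\alpha\,\mu(\diff\bu)\le\{d\,I_\alpha(\mu)\}^{1/2}\to0$, because $\alpha>2$. Let $\tilde\bu$ be obtained from $\bu$ by setting its $n$ largest coordinates to zero, ties being broken by index. Then $1-n\max(\bu)^2\le|\tilde\bu|^2\le1$, and so
\[
  b_d:=\int|\tilde\bu|^\alpha\,\mu(\diff\bu)\to1,\qquad d\to\infty.
\]

The quantity $R_k(\bu)$ is a sum over ordered $k$-tuples of distinct indices. Summing over one index at a time, with fewer than $n$ values excluded at each step, gives $R_k(\bu)\ge(\sum_j\tilde u_j^{\alpha/k})^k$. If $\tilde\bu\ne\bzero$, let $p_j=\tilde u_j^2/|\tilde\bu|^2$ and let $H(\bu)=-\sum_jp_j\log p_j\in[0,\log d]$. For every $\beta>0$, Jensen's inequality gives
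\[
  \sum_jp_j^\beta=\sum_{j:\,p_j>0}p_j\,e^{(\beta-1)\log p_j}\ge e^{(1-\beta)H(\bu)}.
\]
Taking $\beta=\alpha/(2k)$, we obtain $R_k(\bu)\ge|\tilde\bu|^\alpha e^{(k-\alpha/2)H(\bu)}$. Let $\bar H$ be the mean of $H$ under the probability measure $b_d^{-1}|\tilde\bu|^\alpha\mu(\diff\bu)$. By Jensen's inequality once more,
\[
  \int R_k\,\diff\mu\ge b_d\,e^{(k-\alpha/2)\bar H},\qquad k=1,\ldots,n.
\]
The number $\bar H$ does not depend on $k$. Substitution into \eqref{eq:squares} thus yields
\[
  d^{\alpha/2}I_\alpha(\mu)\ge b_d^2\,F_\alpha\bigl(e^{2\bar H}/d\bigr)\ge b_d^2\,\kappa(\alpha).
\]
By Theorem~\ref{thm:energy}, this completes the proof of \eqref{eq:bracket}.

If $\alpha$ is an integer, then $\stir{\alpha}{n+1}=0$. If $2<\alpha<7$, then $\lambda_\alpha<1$ by Lemma~\ref{lem:seven}. In both cases $\delta(\alpha)=0$, which gives \eqref{eq:limit}. The last assertion is Lemma~\ref{lem:gap}.
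\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
For $k-1<\alpha<k$, apply Proposition~\ref{prop:code} with the fixed value $\lambda=\lambda_k$. The Stirling numbers are continuous in $\alpha$. As $\alpha\uparrow k$, the bound therefore tends to $\kappa(k)-\lceil\lambda_k\rceil^{1-k}\lambda_k^{k/2}$, which is less than $\kappa(k)$. Compare with \eqref{eq:limit} at $\alpha=k$.
\end{proof}

\section{Supplementary proofs}
\label{app:suppl}

\begin{lemma}
\label{lem:seven}
If $2<\alpha<7$, then $\lambda_\alpha<1$.
\end{lemma}

\begin{proof}
It suffices to show that $F_\alpha'(1)>0$. Write $\alpha=n+t$ with $0\le t<1$. By the definition of the Stirling numbers,
\[
  2\,n!\,F_\alpha'(1)=\sum_{j=1}^nc_j\,j^{n+t},\qquad c_j=\frac{n!}{j!}\sum_{k=j}^n\frac{(-1)^{k-j}(2k-\alpha)}{(k-j)!}.
\]
The coefficients are as follows:
\[
\begin{array}{c|cccccc}
n&c_1&c_2&c_3&c_4&c_5&c_6\\\hline
2&-4&2-t\\
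3&-3-3t&-6&3-t\\
4&-40-8t&-6t&-8&4-t\\
5&-215-45t&-80-20t&10-10t&-10&5-t\\
6&-1596-264t&-510-135t&-120-40t&30-15t&-12&6-t
\end{array}
\]
Divide the sum by $(n-1)^t$ and bound each term from below. The function $(n-t)\{n/(n-1)\}^t$ is log-concave and equals $n$ at $t=0$ and $t=1$, so the term $j=n$ is at least $n^{n+1}$. The term $j=n-1$ is constant. For $a,b>0$, we have $(a+bt)x^t\le a$ whenever $b/a\le\log(1/x)$. This covers $(n,j)=(4,1)$, $(5,1)$, $(5,2)$, $(6,1)$, $(6,2)$ and $(6,3)$. The four remaining terms, $(3,1)$, $(4,2)$, $(5,3)$ and $(6,4)$, are at least $-6$, $-96$, $0$ and $15\cdot4^6\cdot4/5$, respectively. For $n=2,\ldots,6$, the resulting lower bounds are
\begin{align*}
  -4+8&=4,\\
  -6-48+81&=27,\\
  -40-96-648+1024&=240,\\
  -215-2560+0-10240+15625&=2610,\\
  -1596-32640-87480+49152-187500+279936&=19872.
\end{align*}
All of them are positive.
\end{proof}

\begin{lemma}
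\label{lem:gap}
We have $\delta(\alpha)/\kappa(\alpha)=O(1/\alpha)$ as $\alpha\to\infty$.
\end{lemma}

\begin{proof}
Let $Y_k$ be a sum of $k$ independent uniform variables on $[0,1]$. By \eqref{eq:difference}, we have $\stir{\alpha}{k}=\binom{\alpha}{k}\expec[Y_k^{\alpha-k}]$. For $n\ge4$ and $k\le n$, it follows that
\begin{gather*}
  \stir{\alpha}{k}\le2^{n+1}n^{n+1-k},\qquad\stir{\alpha}{n}\ge\Pr[Y_n\ge1]\ge\frac12,\\
  \stir{\alpha}{n-2}\ge\binom n2\Bigl(\frac{n-2}2\Bigr)^2,\qquad\stir{\alpha}{n+1}\le1+\expec[Y_2^{-1}]<3.
\end{gather*}
The sign of $F_\alpha'(8n)$ is that of $\sum_{k=1}^n(k-\alpha/2)\stir{\alpha}{k}(8n)^{k-n}$. The negative terms have $k\le n/2$, so their sum is $O(n^32^n8^{-n/2})=o(1)$. The term $k=n$ is at least $(n-1)/4$. Hence $\lambda_\alpha\le8n$ for large $n$. Keeping only the term $k=n-2$ in $\kappa(\alpha)$, we obtain
\[
  \frac{\delta(\alpha)}{\kappa(\alpha)}\le3\,(8n)^3\Big/\stir{\alpha}{n-2}=O(1/n).\qedhere
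\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bilyk et~al.(2019)]{bilyk2019}
Bilyk, D., Glazyrin, A., Matzke, R., Park, J., and Vlasiuk, O. (2019).
\newblock Optimal measures for $p$-frame energies on spheres.
\newblock arXiv:1908.00885.

\bibitem[Boulin and B\"ucher(2026)]{boulin2026}
Boulin, A. and B\"ucher, A. (2026).
\newblock Dimension reduction in multivariate extremes via latent linear factor models.
\newblock arXiv:2602.23143.

\bibitem[Choi et~al.(1987)]{choi1987}
Choi, M.~D., Lam, T.~Y., and Reznick, B. (1987).
\newblock Even symmetric sextics.
\newblock {\em Mathematische Zeitschrift}, 195:559--580.

\bibitem[DeVore(2007)]{devore2007}
DeVore, R.~A. (2007).
\newblock Deterministic constructions of compressed sensing matrices.
\newblock {\em Journal of Complexity}, 23:918--925.

\bibitem[Gallager(1965)]{gallager1965}
Gallager, R.~G. (1965).
\newblock A simple derivation of the coding theorem and some applications.
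\newblock {\em IEEE Transactions on Information Theory}, 11:3--18.

\bibitem[Kautz and Singleton(1964)]{kautz1964}
Kautz, W.~H. and Singleton, R.~C. (1964).
\newblock Nonrandom binary superimposed codes.
\newblock {\em IEEE Transactions on Information Theory}, 10:363--377.

\bibitem[Kingman(1961)]{kingman1961}
Kingman, J. F.~C. (1961).
\newblock A convexity property of positive matrices.
\newblock {\em The Quarterly Journal of Mathematics}, 12:283--284.

\bibitem[Kley and Kl\"uppelberg(2016)]{kley2016}
Kley, O. and Kl\"uppelberg, C. (2016).
\newblock Bounds for randomly shared risk of heavy-tailed loss factors.
\newblock {\em Extremes}, 19:719--733. arXiv:1503.03726.

\bibitem[Lata{\l}a and Nayar(2019)]{latala2019}
Lata{\l}a, R. and Nayar, P. (2019).
\newblock Hadamard products and moments of random vectors.
\newblock arXiv:1907.09812.

\bibitem[Mainik and R\"uschendorf(2010)]{mainik2010}
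Mainik, G. and R\"uschendorf, L. (2010).
\newblock Ordering of multivariate probability distributions with respect to extreme portfolio losses.
\newblock arXiv:1010.5171.

\bibitem[Rootz\'en et~al.(2018)]{rsw2018}
Rootz\'en, H., Segers, J., and Wadsworth, J.~L. (2018).
\newblock Multivariate generalized Pareto distributions: parametrizations, representations, and properties.
\newblock {\em Journal of Multivariate Analysis}, 165:117--131. arXiv:1705.07987.

\bibitem[Schlather and Tawn(2002)]{schlather2002}
Schlather, M. and Tawn, J. (2002).
\newblock Inequalities for the extremal coefficients of multivariate extreme value distributions.
\newblock {\em Extremes}, 5:87--102.

\bibitem[Schwenk(1986)]{schwenk1986}
Schwenk, A.~J. (1986).
\newblock Tight bounds on the spectral radius of asymmetric nonnegative matrices.
\newblock {\em Linear Algebra and its Applications}, 75:257--265.

\bibitem[Welch(1974)]{welch1974}
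Welch, L.~R. (1974).
\newblock Lower bounds on the maximum cross correlation of signals.
\newblock {\em IEEE Transactions on Information Theory}, 20:397--399.

\bibitem[Woodruff and Yasuda(2023)]{woodruff2023}
Woodruff, D.~P. and Yasuda, T. (2023).
\newblock Sharper bounds for $\ell_p$ sensitivity sampling.
\newblock arXiv:2306.00732.

\bibitem[Yuen et~al.(2020)]{yuen2020}
Yuen, R., Stoev, S., and Cooley, D. (2020).
\newblock Distributionally robust inference for extreme Value-at-Risk.
\newblock {\em Insurance: Mathematics and Economics}, 92:70--89. arXiv:1902.05853.

\end{thebibliography}

\end{document}
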